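# One coarse scale determines the fine graph: a square-root threshold for diagonally dominant small-world Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the conditional independence graph of $p$ Gaussian variables can be recovered from one weighted sum per region of a single parcellation. Each node has at most $d$ arbitrary short-range edges and $k\ge 2d+15$ random long-range edges, with $d$ and $k$ fixed. The precision matrix is diagonally dominant, while edge strengths, aggregation weights and the covariance of each node with its own regional signal are bounded away from zero. For any atlas of polynomial growth with at most $s\le p^{1/2-\varepsilon}$ nodes per region, a polynomial time estimator recovers the whole graph, up to relabelling within regions, from $O(s^2\log p)$ observations. This includes the edges inside regions. For regions of equal size the sample size has the optimal order. The exponent $1/2$ is also optimal: if equal regions have at least $p^{1/2+\varepsilon}$ nodes and sufficiently weak edges are allowed, one fixed distribution of the regional signals is compatible with almost every long-range wiring.

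*Keywords:* Coarseness scale; Gaussian graphical model; Identifiability; Parcellation; Small-world network

## 1 Introduction

The problem studied here comes from resting state functional magnetic resonance imaging (rsfMRI). Before a brain network is estimated, voxels are grouped into the regions of an atlas and each region is summarized by one signal. The estimated network depends heavily on this grouping (Zalesky *and others*, 2010). Pircalabelu *and others* (2016) responded by estimating graphs jointly at several nested scales. They left open at which scale the analysis should be performed, and expressed the hope that conclusions could be made invariant to that choice.

We have two aims. First, we show that an invariant conclusion exists for a class of small-world models, because one coarse scale already determines the graph at the finest scale. The class combines arbitrary short-range edges with sufficiently many random long-range edges, in the spirit of Bollobás and Chung (1988) and Watts and Strogatz (1998). It requires diagonal dominance, edges of non-vanishing strength, and nodes that covary with their own regional signal. Under these conditions about $p^{1/2+\varepsilon}$ signals reveal a graph on $p$ nodes, although no node is observed on its own (Theorem 1). Second, we determine how coarse the scale may be. Equal regions of $s$ nodes require a sample size of order $s^2\log p$ (Theorem 2). When weak edges are allowed, identifiability is lost as $s$ passes $p^{1/2+o(1)}$ (Theorem 3).

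Aggregation in graphical models has been studied by Wilms and Bien (2022), Sanou *and others* (2022) and Waghmare and Panaretos (2023), who start from observations at the fine scale. From aggregated network data, Ghoroghchian *and others* (2021) and Davison and Ward (2026) recover community structure, and Marzi *and others* (2026) transfer the parameters of a random graph model to finer layers.

The closest results on exact recovery concern sketching. Dasarathy *and others* (2015) recover a covariance matrix with boundedly many non-zero entries per row from $O(\sqrt p\log p)$ sums, and explain the square root by counting parameters. Their sums are designed at random and overlap, each variable entering about $\log p$ of them. Vayer *and others* (2023) recover sparse precision matrices from random rank-one projections, with a guarantee for a decoder that is not known to be tractable. In both cases the design gives every variable its own signature. An atlas treats all nodes of a region alike, so the nodes themselves must be discovered. Latent variable methods do discover nodes, but they need few hidden variables (Chandrasekaran *and others*, 2012), a tree (Choi *and others*, 2011), or a graph without short cycles in which some nodes are observed (Anandkumar and Valluvan, 2013). To our knowledge, exact recovery of the fine graph from a single partition has not been obtained before.

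Our estimator uses long-range edges as probes: the remote regions that a node reaches act as its indicators, as in the classical one-factor model. The analysis uses walk sums (Malioutov *and others*, 2006) and local separation (Anandkumar *and others*, 2012). The results are asymptotic, and the polynomial running time has a large exponent.

## 2 Notation

We fix constants $\varepsilon\in(0,1/2)$, $\beta\in(0,1)$, $0<\theta\le\omega$, and integers $d\ge0$, $k\ge3$, $\Delta\ge2$. The number of nodes $p$ is even and tends to infinity.

An *atlas* partitions $V=\{1,\dots,p\}$ into $m$ regions of size at most $s$. The region of node $i$ is $\pi(i)$, and $\mathbf 1_a$ is the indicator vector of region $a$. The atlas comes with a known adjacency graph on the regions, which defines atlas distances and atlas balls. Put $\Lambda=\lceil(\log p)^2\rceil$. Two regions are *close* if their distance is at most $\Lambda$, and *remote* otherwise.

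The *short edges* are those of a non-random graph $H$ on $V$, of maximum degree at most $d$, that joins only nodes in the same or in adjacent regions. The *long edges* are those of $k$ random perfect matchings $M_1,\dots,M_k$ of $V$. The edge from $i$ to its partner $M_t(i)$ carries the label $t$. Short and long edges together form a multigraph $\Gamma$. We identify graphs with their adjacency matrices.

Let $T_0$ be a non-random symmetric non-negative matrix supported on $H$, with row sums at most $\beta-k\omega$. Then
$$T=T_0+\omega(M_1+\dots+M_k)$$
has row sums at most $\beta$.

The fine variables are $X\sim N(0,\Sigma)$, with $\Sigma^{-1}=\Theta=I-A$. We observe $n$ independent copies of the regional signals
$$Y_a=\sum_{i\in a}w_iX_i+\xi_a,\qquad a=1,\dots,m.$$
The $\xi_a$ are centred Gaussian errors of variance at most $s$, possibly zero, independent of each other and of $X$. The unit diagonal of $\Theta$ is a normalization, since scales are absorbed in the weights $w_i$. Write $C=\operatorname{Cov}(Y)$ and $U_i(a)=\operatorname{Cov}(X_i,Y_a)$.

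**Definition 1.** *A model is admissible if*

1. *$|A_{ij}|\le T_{ij}$ for all $i,j$;*
2. *every non-zero $A_{ij}$ has $|A_{ij}|\ge\theta$, and $A_{ij}\neq0$ on every long edge;*
3. *$\theta\le w_i\le1$ and $|U_i(\pi(i))|\ge\theta$ for all $i$.*

The parameters may be chosen after the matchings are drawn, and the entries of $A$ may have either sign. The bound on $U_i(\pi(i))$ is automatic if $A\ge0$. The target is the conditional independence graph $G$, which joins $i$ and $j$ when $A_{ij}\ne0$. The estimator knows the atlas and the fixed constants, but not $H$, $T_0$, the matchings or the weights. Permuting the nodes of a region does not affect $Y$, so $G$ can at best be recovered up to such permutations.

Put $\kappa=1/(1-\beta)$. The matrix $\Sigma=\sum_{\ell\ge0}A^\ell$ has absolute row sums at most $\kappa$ and eigenvalues in $[1/2,\kappa]$. Moreover
$$1\le\Sigma_{ii}\le\kappa,\qquad |U_i(a)|\le\kappa,\qquad \sum_j\Theta_{ij}U_j(a)=w_i\,1\{i\in a\}.\tag{1}$$
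The correlation matrix $K$ of $X$ has eigenvalues at least $1/(2\kappa)$, so that
$$|K_{ij}|\le 1-1/(2\kappa)\qquad(i\ne j).\tag{2}$$

## 3 Estimation method

We estimate nodes first and edges afterwards. Call $\phi_i(a)=U_i(a)/\Sigma_{ii}^{1/2}$ the *fingerprint* of node $i$. If all short walks between remote regions $b$ and $x$ pass through $i$, then $C_{bx}$ is nearly $\phi_i(b)\phi_i(x)$. The long edges lead from $i$ to many regions $b$ in different directions, and any one region $x$ spoils this factorization for only a small fraction of them. Hence most ratios $C_{bx}/\phi_i(b)$ are near $\phi_i(x)$. We search for all families of regions whose ratios agree in this way. The main difficulty is to prove that every such family comes from an actual node.

For $k\ge15$, set
$$L=\lceil3/\varepsilon\rceil,\quad \eta=\frac1{k-3},\quad N=(k-2)(k-1)^{r-1},\quad \lambda=(\theta/2)^{r+1}\kappa^{-1/2},$$
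where $r$ is the least integer for which $N\ge k^2L$. Let $\delta>0$ be a small constant, and let $\hat C$ be the empirical second moment matrix of $Y$.

A *candidate* is a set $\mathcal P$ of $N$ pairwise remote regions, together with loadings $u(b)\in\delta^2\mathbb Z$ that satisfy $\lambda/2\le|u(b)|\le2\kappa$ for $b\in\mathcal P$. Its estimated fingerprint is
$$f(x)=\operatorname{median}_{b\in\mathcal P}\ \hat C_{bx}/u(b).$$
The candidate is *accepted* if it passes two tests.

**(T1)** For every region $x$, $|\hat C_{bx}/u(b)-f(x)|\le\delta$ for all but at most $\eta N$ regions $b\in\mathcal P$.

**(T2)** $|f(b)-u(b)|\le\delta$ for every $b\in\mathcal P$.

## 4 Algorithm for single scale graph recovery

Step 1: List all accepted candidates.

Step 2: For accepted candidates $(\mathcal P,u,f)$ and $(\mathcal P',u',f')$, define their similarity as $\operatorname{median}_{b\in\mathcal P}f'(b)/u(b)$.

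Step 3: Go through the list. Keep a candidate if its similarity with every candidate kept earlier is below $1-1/(4\kappa)$ in absolute value. The kept candidates are the estimated nodes. Let $f_i$ denote their fingerprints and $\hat K$ their matrix of similarities.

Step 4: Choose $\hat\Omega$ to minimize $\|\hat K\hat\Omega-I\|_{\max}$ among matrices whose columns have $\ell_1$ norm at most $2\kappa$. Here $\|\cdot\|_{\max}$ is the largest absolute entry.

Step 5: Obtain $\tilde\Omega$ by deleting the entries of $\hat\Omega$ below $\theta/2$ in absolute value. Join $i\ne j$ when $\tilde\Omega_{ij}\ne0$.

Step 6: Assign node $i$ to the region $x$ that maximizes $|\sum_j\tilde\Omega_{ij}f_j(x)|$.

Step 4 is a linear program, a variant of the estimator of Cai *and others* (2011). There are $O(m^N)$ candidates and $N\le k^3L$, so the running time is polynomial in $n$ and $p$.

## 5 Walks and separators

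**Definition 2.** *The matchings are $\nu$-spread if the following holds. Condition on the presence of any set of at most $\Lambda^2$ labelled edges. If none of them is the edge with label $t$ at node $i$, then $M_t(i)$ falls in any given region with probability at most $\nu$.*

Independent uniform matchings are $\nu$-spread with $\nu=s/(p-2\Lambda^2-1)$. Distance-dependent wiring is also covered. Suppose that the matchings are independent and have probability proportional to a product of edge weights in $[1,W]$. Exchanging two nodes in a matching changes its probability by a factor of at most $W^2$, so the same bound holds with an extra factor $W^2$.

**Definition 3.** *Given a radius $R$, a set $S$ of nodes separates $I\subset V$ from $J\subset V$ if every walk in $\Gamma$ of length at most $R$ from $I$ to $J$ visits $S$.*

Let each of $I,J$ be a region or a single node, excluding two equal regions. Let $Z_I,Z_J$ be the corresponding variables $Y_a$ or $X_i$. If $S$ separates $I$ from $J$, then
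$$\big|\operatorname{Cov}(Z_I,Z_J)-\operatorname{Cov}(Z_I,X_S)\Sigma_{SS}^{-1}\operatorname{Cov}(X_S,Z_J)\big|\le\sum_{\ell>R}\mathbf 1_I^{\mathsf T}T^\ell\mathbf 1_J.\tag{3}$$
Indeed, the left side is the absolute conditional covariance given $X_S$. The conditional covariance matrix of the remaining nodes is $\sum_\ell (A_{V\setminus S,V\setminus S})^\ell$, a sum over walks that avoid $S$.

The next lemma controls the right side of (3). It uses the disjointness argument of Erdős and Tetali (1990).

**Lemma 1.** *Let the matchings be $\nu$-spread, and let every region be close to at most $z$ regions. For remote regions $a,b$, integers $1\le\ell,h\le\Lambda$ and $\gamma>0$,*
$$P\big(\mathbf 1_a^{\mathsf T}(T/\beta)^\ell\mathbf 1_b\ge\gamma+2h\ell^2\big)\le(s\ell z\nu/\gamma)^h .$$

*Proof.* Give a short edge $ij$ the weight $(T_0)_{ij}/\beta$ and a long edge the weight $\omega/\beta$. The weight of a walk is the product over its steps. The quantity in the lemma is the total weight of walks of length $\ell$ from $a$ to $b$.

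Condition on the presence of a set $E$ of at most $(h-1)\ell$ long edges. We claim that the walks avoiding $E$ have expected total weight at most $s\ell z\nu$. Start a killed random walk at $i\in a$, with the edge weights as transition probabilities. Reveal a long edge when the walk first uses it, and stop the walk if it uses $E$. Every visited node is within $\ell$ short edges of $i$ or of the landing point of a newly revealed edge, because reusing an edge leads to a node visited before. As $a$ and $b$ are remote, the walk can reach $b$ only if some newly revealed edge lands in a region close to $b$. This has probability at most $\ell z\nu$. Summing over $i\in a$ proves the claim.

Consider ordered $h$-tuples of walks from $a$ to $b$, no two of which share a long edge, and weight a tuple by the product of its weights. By induction from the claim, their expected total weight is at most $(s\ell z\nu)^h$.

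Since $T/\beta$ is symmetric with row sums at most 1, the walks that are at a given node at a given time have total weight at most 1. The walks that share a long edge with a given walk therefore have total weight at most $2\ell^2$. On the event in the lemma, choosing the $h$ walks one by one shows that the tuples have total weight at least $\gamma^h$. Markov's inequality completes the proof. □

## 6 Theoretical properties

For recovery we assume that: (a) $s\le p^{1/2-\varepsilon}$, and every atlas ball of radius $\ell\ge1$ contains at most $(\ell+1)^\Delta$ regions; (b) the matchings are $\Delta p^{-1/2-\varepsilon}$-spread; and (c) $k\ge2d+15$.

Condition (a) allows contiguous regions. For independent uniform matchings, (b) follows from (a). Condition (c) prevents the short edges from imitating a node.

**Theorem 1.** *Under conditions (a)–(c) there are $\delta>0$ and $C_0<\infty$, depending only on the fixed constants, with the following property. With probability tending to 1, the matchings are such that, for every admissible model and every $n\ge C_0s^2\log p$, the algorithm succeeds with probability at least $1-1/p$. Success means that its output is isomorphic to $G$ through a bijection that preserves the region of every node.*

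In particular, suppose that one model satisfies these conditions for two atlases, nested or not. With probability tending to 1, the two separate analyses return the same graph up to isomorphism.

For the converse results we assume that: (d) there are $m\ge2$ regions of equal size $s=p/m$, the matchings are independent and uniform, $k\ge d$, all edges of $H$ lie inside regions, and $T_0=\theta H$.

**Theorem 2.** *Under condition (d), consider the admissible model with $A=\theta(H+\sum_tM_t)$, $w_i=1$ and $\xi=0$. There is a constant $c_*>0$ such that, for large $p$, any estimator that returns a graph isomorphic to $G$ with probability at least $1/2$, over matchings and data, requires*
$$n\ge p\,\big(p^{\,c_*s^2/p}-1\big)\ge c_*s^2\log p .$$

**Theorem 3.** *Under condition (d), let $s\ge p^{1/2+\varepsilon}$ and $\theta\le\omega'/80$, where $\omega'=\min\{\omega,1/(200k)\}$. Let $C_*$ have diagonal entries $s$ and off-diagonal entries $k\omega's^2/(10p)$. With probability tending to 1, there is an admissible model with $\xi=0$, whose graph consists of all edges of $\Gamma$, for which $Y\sim N(0,C_*)$. For these models every estimator, with any sample size, recovers $G$ up to isomorphism with probability tending to 0.*

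The matrix $C_*$ depends neither on the matchings nor on $H$. Conditions (c) and (d) are compatible, so for small $\theta$ Theorems 1 and 3 describe the same class on the two sides of $s=\sqrt p$.

The proof of Theorem 1 needs three more lemmas, all under (a)–(c). We choose $\delta$ small, then $R$ large, and then $p$ large. **Constants in $O(\cdot)$ never depend on $\delta$, $R$ or $p$.**

**Lemma 2.** *For every $\delta>0$ there is a constant $R\ge r$ such that, with probability tending to 1, the right side of (3) is at most $\delta^2$ whenever $I,J$ are remote regions or one of them is a single node.*

*Proof.* Choose $R\ge r$ with $\sum_{\ell>R}3L\ell^2\beta^\ell\le\delta^2/2$. For a single node, the term of order $\ell$ is at most $\beta^\ell$.

For regions, apply Lemma 1 with $\gamma=1$, $h=L$ and $z=(\Lambda+1)^\Delta$. For large $p$ we have $s\ell z\nu\le p^{-\varepsilon}$, so $\mathbf 1_a^{\mathsf T}T^\ell\mathbf 1_b\le3L\ell^2\beta^\ell$ except with probability $p^{-3}$. Take a union bound over $a$, $b$ and $\ell\le\Lambda$. The terms with $\ell>\Lambda$ add up to at most $\kappa s\beta^\Lambda$, which tends to 0. □

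**Lemma 3.** *Fix $c_0$. With probability tending to 1, the following holds for every subgraph $F$ of $\Gamma$ with at most $c_0$ nodes. If $F$ has $c$ components and $e$ long edges, and its nodes are covered by $g$ atlas balls of radius $\Lambda^2$, then*
$$e\le g+(1-\varepsilon)c .$$

*Proof.* Such an $F$ can be explored from one root per component, by traversing each edge from an endpoint that has already been reached. An instruction names a reached node and one of its at most $d+k$ edges. The number of possible instruction lists is bounded.

Fix a list and run it from $c$ independent uniform roots. Abandon the run if an instruction is impossible or asks for a long edge that was already revealed. Call the $c$ roots and the $e$ landing points of long edges *placements*. Given the past, a placement falls in a given region with probability at most $\Delta p^{-1/2-\varepsilon}$.

If $g$ balls cover $F$, at least $c+e-g$ placements fall within atlas distance $2\Lambda^2$ of an earlier one. By (a), each does so with conditional probability at most $p^{-1/2-\varepsilon+o(1)}$. Summing over the $p^c$ choices of roots bounds the probability that such an $F$ exists by
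$$p^{\,c-(1/2+\varepsilon)(c+e-g)+o(1)}.$$
If $e>g+(1-\varepsilon)c$, then $c+e-g>(2-\varepsilon)c$. Since $(1/2+\varepsilon)(2-\varepsilon)\ge1+\varepsilon$, the bound is at most $p^{-\varepsilon+o(1)}$. □

From now on $\Gamma$ satisfies Lemmas 2 and 3. All subgraphs used below have size bounded in terms of $R$ and the fixed constants, and $c_0$ exceeds these bounds.

A *patch* of $F$ is a connected component of what remains when its long edges are deleted. There are at most $e+c$ patches. Each has atlas diameter at most $c_0$, so it cannot meet two remote regions. Given a set $\mathcal P$ of pairwise remote regions, call a patch *terminal* if it meets a member of $\mathcal P$. Suppose there are $q$ terminal patches and $q'$ others. Then $|\mathcal P|+q'$ balls cover $F$, and $q'\le e+c-q$. Lemma 3 gives
$$q\le|\mathcal P|+(2-\varepsilon)c.\tag{4}$$

**Lemma 4.** *For every node $y$ one can select $k-2$ labels, called clean, and attach a set of regions, called branch $t$, to each clean label $t$. The branches are disjoint and have the following properties.*

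(i) *If region $x$ is not in branch $t$, then $y$ separates $M_t(y)$ from $x$.*

(ii) *For every region $x$ there is a clean label $t$ with this property. In any set of pairwise remote regions from branches other than $t$, all are remote from $x$, and fewer than $L$ fail to be separated from $x$ by $y$.*

(iii) *There is a set $\mathcal Q_y$ of $N$ pairwise remote regions, $N/(k-2)$ from each branch, with $|\phi_y(b)|\ge\lambda$ for all $b\in\mathcal Q_y$.*

*Proof.* Let $B$ and $B'$ be the balls in $\Gamma$ around $y$ of radii $2R+1$ and $R+1$. Divide $B$ into the classes of the equivalence relation generated by "the regions are at distance at most $2\Lambda$". Each class lies in an atlas ball of radius $\Lambda^2$, and no short edge joins two classes.

Contract the classes in the induced subgraph $\Gamma[B]$, keeping all long edges. The result is a connected multigraph. By Lemma 3 it has no more edges than vertices, so it has at most one cycle, counting loops and double edges. Hence at least $k-2$ of the edges $\{y,M_t(y)\}$ are bridges whose far side is a tree. Select $k-2$ such labels, and let $B_t\subset B$ be the far side of bridge $t$. The sets $B_t$ are disjoint unions of classes, and the bridge is the only edge of $\Gamma[B]$ that leaves $B_t$.

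Branch $t$ consists of the regions that meet $B_t\cap B'$. All nodes of a region that lie in $B$ belong to one class, so the branches are disjoint.

(i) A walk of length at most $R$ from $M_t(y)$ that avoids $y$ stays in $B_t\cap B'$.

(ii) The nodes of $B$ whose regions are close to $x$ belong to one class. Let $t$ be the clean label for which $B_t$ contains this class, or any clean label if there is none. A region $b$ in a branch $t'\ne t$ is then remote from $x$.

Suppose that a path of length at most $R$ from $b$ to $x$ avoids $y$. It is not contained in $B$, since it would start in $B_{t'}$ and end outside it. It is therefore disjoint from $B'$. Suppose that $L$ pairwise remote regions $b$ have such paths, and let $F$ be the union of these paths and $\Gamma[B']$. The paths form $c'\le L$ components. With respect to $x$ and these $L$ regions, $\Gamma[B']$ has at least $L$ terminal patches and the paths have at least $L+c'$. By (4),
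$$2L+c'\le L+1+(2-\varepsilon)(c'+1).$$
With $c'\le L$ this gives $\varepsilon L\le3-\varepsilon$, a contradiction.

(iii) Consider the $N$ words $t_1\dots t_r$ in which $t_1$ is clean and consecutive labels differ. Put $v_0=y$ and $v_l=M_{t_l}(v_{l-1})$. After contraction, these are distinct non-backtracking walks from the class of $y$ into the trees. So all their edges are bridges and their endpoints lie in distinct classes. Let $\mathcal Q_y$ consist of the regions $b=\pi(v_r)$.

Fix a word and $l<r$, and write $v=v_l$, $v'=v_{l+1}$. Walks of length at most $R$ from $v$ stay in $B$, so $v'$ separates $v$ from $b$. By (3),
$$|U_v(b)-\rho\,U_{v'}(b)|\le\delta^2,\qquad \rho=\Sigma_{vv'}/\Sigma_{v'v'}.$$
Let $\Sigma'$ be the conditional covariance matrix given $X_{v'}$. The Gaussian regression formula gives $\rho=\sum_{j\ne v'}\Sigma'_{vj}A_{jv'}$. The terms with $j\ne v$ expand into walks that first reach $v'$ without using the bridge. Such walks are longer than $R$, so these terms total at most $\delta^2$ in absolute value. Since $\Sigma'_{vv}\ge1$, we obtain $|\rho|\ge\theta-\delta^2\ge\theta/2$.

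Starting from $|U_{v_r}(b)|\ge\theta$, it follows that $|U_y(b)|\ge(\theta/2)^r\theta-2\delta^2\ge(\theta/2)^{r+1}$. □

Say that $y$ *screens* $b$ from $x$ if these regions are remote and $y$ separates them. In that case (3) gives
$$C_{bx}=\phi_y(b)\phi_y(x)+O(\delta^2).\tag{5}$$
Since $N/(k-2)+L\le\eta N$, parts (ii) and (iii) show that
$$\text{for every region }x,\ y\text{ screens all but at most }\eta N\text{ members of }\mathcal Q_y\text{ from }x.\tag{6}$$

*Proof of Theorem 1.* We have $\operatorname{Var}(Y_a)\le2\kappa s$. Products of Gaussian variables are sub-exponential, so Bernstein's inequality (Vershynin, 2018, Section 2.8) gives
$$P(|\hat C_{ab}-C_{ab}|>\delta^2)\le2\exp\{-c_1n\delta^4/(\kappa s)^2\}$$
for an absolute constant $c_1>0$. For large $C_0$, therefore, $\|\hat C-C\|_{\max}\le\delta^2$ with probability at least $1-1/p$. We work on this event.

*Part 1: every node yields an accepted candidate.* Take $\mathcal P=\mathcal Q_y$, and let $u$ be $\phi_y$ rounded to the grid. By (5) and (6), for every $x$ all but at most $\eta N$ of the ratios $\hat C_{bx}/u(b)$ equal $\phi_y(x)+O(\delta^2)$. The same holds for their median. Both tests are passed when $\delta$ is small.

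In Parts 2–5 we fix an arbitrary accepted candidate $(\mathcal P,u,f)$.

*Part 2: a consensus at every node.* We show that for every node $y$ there is a number $\psi_y$ such that
$$U_y(b)/u(b)=\psi_y+O(\delta)\tag{7}$$
for all but at most $2\eta N$ regions $b\in\mathcal P$.

Apply (6) with each $b\in\mathcal P$ in the role of $x$, and average. This yields a region $x\in\mathcal Q_y$ that $y$ screens from all but at most $\eta N$ members of $\mathcal P$. Combine (5) with (T1) at $x$, and divide by $\phi_y(x)$, which is at least $\lambda$ in absolute value. We obtain (7) with $\psi_y=f(x)\Sigma_{yy}^{1/2}/\phi_y(x)$. The non-exceptional regions are said to *agree at $y$*. Note that $\psi_y=O(1)$.

*Part 3: the consensus does not vanish.* We show that $\max_v|\psi_v|$ exceeds a positive constant that does not depend on $\delta$ or $R$.

Call an ordered pair $(x,b)$ of distinct members of $\mathcal P$ *heavy* if $|C_{xb}|\ge\lambda^2/8$. By (T1) and (T2) there are at least $(1-\eta)N^2-N$ heavy pairs.

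Let $F$ be the union of all paths of length at most $R$ between distinct members of $\mathcal P$. Each such path has two terminal patches. By (4), at most $N/\varepsilon$ of these paths can be pairwise node-disjoint. Every path meets a maximal disjoint family, so $F$ has bounded size and Lemma 3 applies to it.

Let component $j$ of $F$ have $q_j\ge2$ terminal patches, $q_j'$ other patches and $e_j$ long edges. From (4) we get $c\le N/\varepsilon$, and then
$$\sum_j(q_j-2)\le N,\qquad \sum_jq_j\le LN.\tag{8}$$

A *port* is a node of a terminal patch that is incident with a long edge of $F$. Lemma 3 gives $e_j\le q_j+q_j'$. Each non-terminal patch is entered and left by a path, so it contains at least two ends of long edges. Component $j$ therefore has at most $2e_j-2q_j'\le2q_j$ ports.

Let $(x,b)$ be heavy. On each path of length at most $R$ from $x$ to $b$, take the node where the first long edge begins. These nodes are ports, and they form a set $S$ that separates $x$ from $b$. Since $|S|\le2LN$ and $\Sigma_{SS}^{-1}$ has operator norm at most 2, (3) gives
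$$\lambda^2/8\le\delta^2+4\kappa LN\max_{v\in S}|U_v(b)|.$$
Thus some $v\in S$ has $|U_v(b)|\ge c_2:=\lambda^2/(64\kappa LN)$. The port $v$ determines $x$, and $b$ meets the component of $v$.

Suppose that every port $v$ has $|U_v(b)|\ge c_2$ for at most $2\eta N$ regions $b\in\mathcal P$. By (8), the number of heavy pairs is then at most
$$\sum_j2q_j\min(2\eta N,q_j)\le\sum_j\{4\eta N(q_j-2)+4q_j\}\le4\eta N^2+4LN .$$
This forces $(1-5\eta)N\le4L+1$, which is false because $\eta\le1/12$ and $N\ge k^2L$. Hence some port $v$ has more than $2\eta N$ such regions. One of them agrees at $v$, so $|\psi_v|\ge c_2/(2\kappa)-O(\delta)$.

*Part 4: there is a central node.* For a node $y$ and a clean label $t$, let $\mathcal P(y,t)$ consist of the members of $\mathcal P$ that lie in no branch of $y$ other than $t$. Call $y$ *central* if
$$|\mathcal P(y,t)|\le2\eta(d+4)N+1\quad\text{for every clean }t.$$
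We claim that $(\Theta\psi)_y=O(\delta)$ whenever $y$ is not central.

Choose a label $t$ that violates the bound. Consider $y$, its neighbours in $H$, its partners under the two labels that are not clean, and $M_t(y)$. These are at most $d+4$ nodes. Some $b\in\mathcal P(y,t)$ agrees at all of them and does not contain $y$.

Any other neighbour of $y$ is $y'=M_{t'}(y)$ for a clean label $t'\ne t$. By Lemma 4(i) and (3), every $b'\in\mathcal P(y,t)$ satisfies
$$U_{y'}(b')=(\Sigma_{yy'}/\Sigma_{yy})\,U_y(b')+O(\delta^2).$$
Some $b'\in\mathcal P(y,t)$ agrees at both $y$ and $y'$, so $\psi_{y'}=(\Sigma_{yy'}/\Sigma_{yy})\psi_y+O(\delta)$. Applying the display to $b$ now gives $U_{y'}(b)/u(b)=\psi_{y'}+O(\delta)$.

Thus $b$ satisfies (7) at $y$ and at all its neighbours. By (1),
$$(\Theta\psi)_y=w_y1\{y\in b\}/u(b)+O(\delta)=O(\delta),$$
as claimed. If no node were central, every entry of $\psi=\Sigma(\Theta\psi)$ would be $O(\delta)$. This contradicts Part 3.

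*Part 5: a central node determines the candidate.* Let $y$ be central. Given a region $x$, take the label $t$ from Lemma 4(ii) and apply that statement to $\mathcal P\setminus\mathcal P(y,t)$. The number of members of $\mathcal P$ that $y$ screens from $x$ is at least
$$N-2\eta(d+4)N-L\ \ge\ 4\eta N-L\ >\ 3\eta N.\tag{9}$$
Here we used condition (c), in the form $\eta\le1/(2d+12)$.

One of these regions agrees at $y$ and satisfies the inequality in (T1) at $x$. By (5),
$$f(x)=\psi_y\,U_y(x)/\Sigma_{yy}+O(\delta)\quad\text{for every }x.$$
Take for $x$ a member of $\mathcal P$ that agrees at $y$. Then (T2) and (7) give $\psi_y^2/\Sigma_{yy}=1+O(\delta)$. Hence, for a sign $\sigma$,
$$f=\sigma\phi_y+O(\delta)\ \text{ on all regions},\qquad u=\sigma\phi_y+O(\delta)\ \text{ on }\mathcal P.\tag{10}$$

For any node $j$, use (9) with $x=\pi(j)$ to find a region $b\in\mathcal P$ that agrees at $j$ and is separated from $j$ by $y$. Then (3), (7) and (10) give
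$$\psi_j=\sigma\,\Sigma_{jy}/\Sigma_{yy}^{1/2}+O(\delta).\tag{11}$$

*Part 6: conclusion.* Consider two accepted candidates with central nodes $y,y'$ and signs $\sigma,\sigma'$. By (7), (10) and (11), all but at most $2\eta N<N/2$ of the ratios in Step 2 equal $\sigma\sigma'K_{yy'}+O(\delta)$. So does the similarity.

Comparing a candidate with itself and using (2) shows that its central node is unique. The node $y$ is central for the candidate of Part 1, because there $|\mathcal P(y,t)|=N/(k-2)$. By (2), Step 3 keeps exactly one candidate for each node. We index the kept candidates by their central nodes.

Let $K^\sigma_{ij}=\sigma_i\sigma_jK_{ij}$, so that $\|\hat K-K^\sigma\|_{\max}=O(\delta)$. The inverse $\Omega$ of $K^\sigma$ has entries $\sigma_i\sigma_j(\Sigma_{ii}\Sigma_{jj})^{1/2}\Theta_{ij}$. Its rows and columns have $\ell_1$ norm at most $2\kappa$, and its non-zero entries are at least $\theta$ in absolute value.

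Since $\Omega$ is feasible in Step 4, the optimal value is $O(\delta)$. Hence $\|K^\sigma\hat\Omega-I\|_{\max}=O(\delta)$, and
$$\|\hat\Omega-\Omega\|_{\max}=\|\Omega(K^\sigma\hat\Omega-I)\|_{\max}=O(\delta).$$
For small $\delta$, Step 5 therefore returns $G$. Each row of $\tilde\Omega$ then has at most $d+k+1$ non-zero entries, so (1) and (10) give
$$\sum_j\tilde\Omega_{ij}f_j(x)=\sigma_i\Sigma_{ii}^{1/2}w_i\,1\{i\in x\}+O(\delta).$$
Step 6 thus returns $\pi(i)$. □

*Proof of Theorem 2.* A graph of maximum degree at most $d+k$ has at most $(d+k)^{p/2}$ perfect matchings, while $V$ has at least $(p/2)!$. For any fixed graph $G_0$ and large $p$, therefore,
$$P(G\cong G_0)\le p!\,\{(d+k)^{p/2}/(p/2)!\}^k\le p^{-p/3}.\tag{12}$$
Let $\mathcal I$ be the mutual information between the matchings and the data. It equals the information between $C$ and the data. By Fano's inequality, success with probability $1/2$ requires $\mathcal I\ge\frac16p\log p-\log2$.

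We first bound the variance of $C$. Reveal the $kp/2$ long edges one at a time. Two possible outcomes of one step can be coupled so that the final matchings differ by switching two edges. This changes $A$ by at most $8\theta$ in entrywise $\ell_1$ norm. Since $\Sigma-\tilde\Sigma=\Sigma(A-\tilde A)\tilde\Sigma$, it changes $C$ by at most $8\theta\kappa^2$ in Frobenius norm. Martingale increments are orthogonal, so
$$E\|C-EC\|_F^2\le32k\theta^2\kappa^4p=O(p).$$

The matrix $C$ belongs to the convex set $\mathcal C$ of symmetric matrices with eigenvalues in $[s/2,\kappa s]$. On $\mathcal C$, the Kullback–Leibler divergence between $N(0,C)$ and $N(0,C')$ is $O(\|C-C'\|_F^2/s^2)$. Comparison with $N(0,EC)$ gives
$$\mathcal I=O(np/s^2)=O(m^2n/p).$$

For a second bound, let $\tilde C=C+sn^{-1/2}Z$. Here $Z$ is an independent standard Gaussian vector in the space of symmetric matrices, which has dimension $m'=m(m+1)/2$. Then $\mathcal I\le I(C;\tilde C)+I(C;\text{data}\mid\tilde C)$.

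By the capacity bound for the Gaussian channel, the first term is at most
$$\frac{m'}2\log\Big(1+\frac{nE\|C-EC\|_F^2}{m's^2}\Big)=\frac{m'}2\log\{1+O(n/p)\}.$$
For the second term, compare with the Gaussian law whose covariance is the projection of $\tilde C$ on $\mathcal C$. Projection does not increase the distance to $C$, so this term is $O(m')$.

Use the first bound for $n\le p$ and the second for $n>p$. In both cases $\mathcal I=O\{m^2\log(1+n/p)\}$. Since $m=p/s$, we obtain $\log(1+n/p)\ge c_*(s^2/p)\log p$. □

*Proof of Theorem 3.* Put $\mu=s^2/p\ge p^{2\varepsilon}$ and $\chi=k\omega'\mu/10$. Let $T'=\theta H+\omega'\sum_tM_t$. Its row sums are at most $\beta'=1.02\,k\omega'\le0.0051$.

As $H$ lies inside regions, we may apply Lemma 1 to $T'$ and $\beta'$ with no two regions adjacent. Take $z=1$, $\nu=1.1s/p$, $h=\Lambda$ and $\gamma=2.2\ell\mu$. The failure probability is $2^{-\Lambda}$. Hence, with probability tending to 1,
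$$\mathbf 1_a^{\mathsf T}(T')^\ell\mathbf 1_b\le3\ell\mu(\beta')^\ell\qquad(a\ne b,\ \ell\le\Lambda).$$
The terms with $\ell>\Lambda$ sum to $o(1)$. It follows that
$$\sum_{\ell\ge2}\mathbf 1_a^{\mathsf T}(T')^\ell\mathbf 1_b\le7\mu(k\omega')^2\le\chi/2.\tag{13}$$

Let $e_{ab}$ be the number of long edges between $a$ and $b$. The case $\ell=1$ gives $e_{ab}\le4k\mu$. For a lower bound, reveal in each matching the partners of $\lfloor s/2\rfloor$ successive unmatched nodes of $a$. Each lands in $b$ with conditional probability at least $s/(2p)$. By Chernoff's bound, $e_{ab}\ge k\mu/5$ for all $a\ne b$ with probability tending to 1.

Fix matchings with these properties. Let $\alpha=(\alpha_{ab})_{a<b}$ range over the box $[\theta,\omega']^{m(m-1)/2}$. Give each long edge between $a$ and $b$ the weight $\alpha_{ab}$, and each edge of $\Gamma$ inside a region the weight $\theta$. Adding the weights of parallel edges defines a matrix $A$ with $0\le A\le T'$.

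Give all nodes of region $a$ the aggregation weight $w_a=(s/\mathbf 1_a^{\mathsf T}\Sigma\mathbf 1_a)^{1/2}$. Then $w_a^2\in[1-\beta',1]$, and the model is admissible. Moreover $C_{aa}=s$, and for $a\neq b$,
$$C_{ab}=w_aw_b\,(e_{ab}\alpha_{ab}+D_{ab}),\qquad D_{ab}=\sum_{\ell\ge2}\mathbf 1_a^{\mathsf T}A^\ell\mathbf 1_b .$$
By (13), $0\le D_{ab}\le\chi/2$. Define the continuous map
$$\Phi(\alpha)_{ab}=\frac{\chi/(w_aw_b)-D_{ab}}{e_{ab}}.$$
The numerator lies in $[\chi/2,2\chi]$, so $\Phi(\alpha)_{ab}\in[\omega'/80,\omega']$. Thus $\Phi$ maps the box into itself, and Brouwer's theorem provides a fixed point. At this point $C_{ab}=\chi$ for all $a\ne b$, that is, $C=C_*$.

In these models the law of the data does not depend on the matchings. By (12), any estimator succeeds with probability at most $p^{-p/3}+o(1)$. □

## 7 Lattice example

Let $V$ be a cube in $\mathbb Z^3$, divided into subcubes of $s\le p^{1/2-\varepsilon}$ voxels, and let subcubes be adjacent when they share a face. Condition (a) holds with $\Delta=6$. Let $H$ be the nearest neighbour lattice, so that $d=6$, and add $k=27$ independent uniform matchings. Take any $A\ge0$ that satisfies the first two requirements of Definition 1, and let $Y_a$ be the sum over subcube $a$.

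All but a fraction $O(s^{-1/3})$ of the lattice edges lie inside regions, and an arbitrary subset of them may be absent from $G$. Theorem 1 recovers $G$ exactly, up to relabelling within subcubes, from $O(s^2\log p)$ volumes of the $p/s$ regional signals.

The long edges are what makes this possible. If they and the edges between subcubes were absent, the signals would be independent, and each region would reveal only one variance.

## 8 Discussion

For the small-world models considered here, the question of Pircalabelu *and others* (2016) has a precise answer. All atlases that satisfy the conditions of Theorem 1 lead to the same fine graph, so choosing among them affects the cost of the analysis and not its conclusion. With equal regions the cost is of order $s^2\log p$ observations. When weak edges are allowed and $s\ge p^{1/2+\varepsilon}$, no amount of data suffices. The invariant object is the fine graph, which our estimator reconstructs without estimating a conditional independence graph between the regional signals.

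Several restrictions remain. We have not shown that $k\ge2d+15$ or diagonal dominance is necessary, and the behaviour in the window $s=p^{1/2+o(1)}$ is not determined. The constant $C_0$ is very large and the search ranges over $m^{O(k^3/\varepsilon)}$ candidates, so the algorithm establishes what is possible in polynomial time and is not a practical tool for rsfMRI data. Finding a practical estimator with the same guarantee is an open problem.
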